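\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\hhh}{\mathcal H}
\newcommand{\aaa}{\mathcal A}
\newcommand{\rrr}{\mathbb R}
\newcommand{\eee}{\mathbb E}
\newcommand{\ppp}{\mathbb P}
\newcommand{\www}{\mathcal W}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Short Proofs for Coarse Graining of Chaotic Systems\\ with Neural Operators and Closure Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chaotic system can be simulated on a coarse grid by learning its solution operator or by learning a closure for a coarse solver. Wang et al.\ compare these strategies through two theorems, and we give short proofs for both. Their guarantee for neural operators follows in full from compactness, without shadowing or hyperbolicity. Their theorem on closures reduces to the rank theorem, one test function, one change of measure and one normal equation.

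Several formal versions of the closure theorem are false as stated. We give counterexamples and prove corrected statements. One case remains open: under a fixed Lipschitz constraint with slack, we obtain the error bound $N^{-1/d}$ instead of $N^{-1/(d+2)}$.
\end{abstract}

\section{Introduction}

Turbulent flows couple many length scales, and resolving all of them is usually unaffordable. Coarse graining evolves a few resolved variables and asks only that their long-term statistics be correct. One learning-based strategy keeps a coarse solver and fits an additive correction, called a closure. Another fits the short-time solution operator and iterates it.

The closest earlier work is that of Wang et al.~\cite{W}. Their Theorem~2.1 says that an accurate neural operator reproduces the filtered invariant measure. Their Theorem~2.3 says that the target of a closure is multi-valued even when history is used, and that stochastic closures miss the filtered measure. It also says that training on $N$ snapshots leaves an error $\Omega(N^{-1/(d+2)})$, where $d$ is the dimension of the filtered attractor. The proofs use shadowing, the Sard--Smale theorem, unique continuation, H\"ormander's theorem, and a seven-step analysis of a partition into cubes. We know of no other proofs of these two theorems.

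\textbf{Our Approach:} For the neural operator, we observe that the empirical measure of an approximate orbit is approximately invariant. No true orbit needs to be followed for more than a bounded time. For closures, we test each model in a single well-chosen direction. Table~\ref{tab} lists the resulting arguments and every place where a claim of~\cite{W} has to be corrected.

\begin{table}[ht]
\centering\small
\caption{The claims of~\cite{W} and their treatment here. The counterexamples and their scope are in Appendix~\ref{app:ex}.}\label{tab}
\begin{tabular}{p{3.9cm}p{3.2cm}p{7.4cm}}\toprule
Claim & Argument & Outcome\\\midrule
Neural operator guarantee & Compactness & Proved, with hyperbolicity removed.\\
Multi-valued target & Rank theorem & Proved for finite histories and generic states. Both restrictions are needed.\\
Explicit noise & One test function & Proved under a transversality condition. Can fail for tangential noise.\\
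Latent noise & Girsanov's theorem & Proved for all unbounded couplings. Can fail for bounded ones.\\
Rate, global minimizer & One normal equation & Proved.\\
Rate, minimizer in $\Lip(L)$ & One competitor & False as stated. The bound $N^{-1/d}$ holds unless $L$ equals the Lipschitz constant of the optimal closure.\\\bottomrule
\end{tabular}
\end{table}

The tools are classical. The compactness argument is that of Krylov and Bogolyubov~\cite{KB}. It appears in~\cite{XW} for time discretizations of dissipative equations and in~\cite{GS} for uniquely ergodic maps, and we combine it with the usual stability argument for attractors~\cite{SH}. The test function is Hopf's exponential barrier~\cite{GT}, and the change of measure is the elementary case of the support theorem~\cite{SV}. The triangle inequality for multi-valued targets and the use of a cell average are already in~\cite{W}.

On the statistical side, $1/(d+2)$ is Stone's minimax exponent~\cite{St}. Bounding least squares from below through its ability to fit noise goes back to Birg\'e and Massart~\cite{BM}; see also~\cite{KR}. Worst-case rates for Lipschitz least squares were recently determined in~\cite{Pe,XZ}. In low dimension, \cite{XZ} also shows that the $L^2$ risk beats the minimax rate at a linear function of maximal slope. Example~\ref{ex:lse} uses the same effect in the sup norm.

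\section{Results}

We fix the setting, then treat neural operators and closures in turn. The two theorems are numbered as in~\cite{W}. All proofs are in the Supplementary Information.

\subsection{Background}

Let $\partial_tu=\aaa u$ generate a continuous semigroup $S(t)$ on a separable Hilbert space $\hhh$. Assume that it has a compact global attractor $\Omega$, carrying an invariant probability measure $\mu^*$. The filter $P$ is the orthogonal projection onto an $n$-dimensional subspace, which we identify with $\rrr^n$. Coarse graining aims to reproduce $\rho=P_\#\mu^*$, written $\rho_1^*$ in~\cite{W}. Its support $K$ is compact. We write $\www$ for the $1$-Wasserstein distance.

\subsection{Coarse Graining with Neural Operators}

Fix $h>0$, put $G=S(h)$, and let $\hat G:\hhh\to\hhh$ be the learned operator. As in~\cite[App.~E]{W}, the coarse rollout is the filtered orbit $v_j=P\hat G^ju_0$, where $u_0\in\hhh$ represents the coarse initial condition. If an implementation discards fine scales after each step, that truncation is part of $\hat G$.

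\subsubsection{Theoretical Result}

\begin{thm}[Long-term statistics of a learned operator]\label{thm:op}
Assume that $\mu^*$ is the only invariant probability measure of $S$, that it is mixing, and that $G$ is Lipschitz near $\Omega$. For every $\epsilon>0$ and every compact $Q\subset\hhh$ there are $\delta>0$ and $N_0$ with the following property. If $\|\hat Gu-Gu\|<\delta$ for all $u\in\hhh$, then
\[
\www\Big(\frac1N\sum_{j=1}^N\delta_{v_j},\ \rho\Big)<\epsilon
\qquad\text{for all }u_0\in Q,\ N\ge N_0 .
\]
\end{thm}

\begin{rmk}
(i) Uniqueness and mixing are standing assumptions in~\cite[App.~A.4]{W}. The Lipschitz condition holds if $G$ is $C^1$ near $\Omega$, which the shadowing lemma used there requires. Letting $N\to\infty$ gives Theorem~E.1 of~\cite{W}, the formal version of their guarantee.

(ii) One $\delta$ serves any bounded set of coarse initial conditions. It need not serve all of them: for $\dot x=-x/(1+x^2)$, arbitrarily small perturbations of $G$ have distant fixed points.

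(iii) Uniqueness is a strong assumption, since it fails when a chaotic attractor contains a periodic orbit. Without it, our proof places the empirical measure near the set of filtered $G$-invariant measures. Shadowing does not single out the physical one either~\cite{CW,PYC}.
\end{rmk}

\subsection{Coarse Graining with Data-driven Closure Models}

\subsubsection{Closure Modeling}

A closure is a map $f:\rrr^n\to\rrr^n$ used in the coarse model $\dot v=P\aaa v+f(v)$. Its training label is $Y(u)=P\aaa u-P\aaa Pu$. For $u\sim\mu^*$ and $X=Pu$, the optimal closure of~\cite{W}, which builds on~\cite{LM}, is
\[
f^*(x)=\eee[Y\mid X=x].
\]
Given $N$ independent copies $(X_i,Y_i)$, training minimizes $J(f)=\sum_i|Y_i-f(X_i)|^2$.

\textbf{History-aware closures.} Fix times $0\le t_1<\dots<t_k\le\tau$. The model sees the record $R(u)$ and must predict the target $\Theta(u)$, where
\[
R(u)=\big(PS(t_1)u,\dots,PS(t_k)u\big),\qquad \Theta(u)=Y(S(\tau)u).
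\]
A single-state closure is the case $k=1$, $t_1=\tau=0$.

\textbf{Stochastic closures.} The models with explicit and with latent noise are
\begin{gather}
dv=b(v)\,dt+\sigma(v)\,dW,\label{eq:exp}\\
dv=\big(b(v)+g(z)\big)\,dt,\qquad dz=q(v,z)\,dt+\Sigma\,dW.\label{eq:lat}
\end{gather}
All coefficients are continuous, and $\Sigma$ is a constant invertible matrix. A model \emph{sustains} $\rho$ if it has a solution in which $v_t$ has law $\rho$ for every $t\ge0$. The limit distributions considered in~\cite{W} are stationary, so they are sustained.

\subsubsection{Theoretical Results}

Below, $\|\cdot\|_\infty$ is the supremum over $P\Omega$. The class $\Lip(L)$ consists of the $L$-Lipschitz maps on $P\Omega$, and $L=\infty$ means no constraint.

\begin{thm}[Limits of learned closures]\label{thm:cl}\leavevmode
\begin{enumerate}
\item[(i)]
\begin{enumerate}
\item[(a)] If $\Theta$ is not a function of $R$, then $\inf_f\sup_u|f(R(u))-\Theta(u)|>0$.

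Suppose that $\dim\hhh=\infty$ and $R$ is $C^1$. For every $u$ in an open dense set, the fibre $R^{-1}(R(u))$ contains manifolds through $u$ of every finite dimension. If at one such $u$ the derivative $d\Theta(u)$ exists and does not vanish on $\ker dR(u)$, then $\Theta$ is not a function of $R$.
\item[(b)] Model~\eqref{eq:exp} does not sustain $\rho$ if some $\psi\in C^2(\rrr^n)$ satisfies $\sigma^T\nabla\psi\ne0$ everywhere on $K$.
\item[(c)] Model~\eqref{eq:lat} does not sustain $\rho$ if there are $a$ and $z^*$ with $a\cdot(b(v)+g(z^*))>0$ for all $v\in K$. This holds whenever $g$ is unbounded.
\end{enumerate}
\item[(ii)] Let Assumption~\ref{ass} hold, with its chart $U$ and Lipschitz constant $L_0$. There is $c>0$, independent of $N$ and $L$, such that the following bounds hold.
\begin{enumerate}
\item[(a)] Let $V\subset U$ be a cube of side $N^{-1/(d+2)}$ in the chart. Suppose that $J(\hat f)$ cannot be lowered by adding a common small vector to the fitted values $\hat f(X_i)$ with $X_i\in V$. This is true of every global minimizer of $J$. Then, for large $N$,
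\[
\eee\|\hat f-f^*\|_\infty\ge c\,N^{-1/(d+2)}.
\]
\item[(b)] If $\hat f$ minimizes $J$ over $\Lip(L)$ and $L_0<L\le\infty$, then
\[
\eee\|\hat f-f^*\|_\infty\ge c\,\min\{1,\ (L-L_0)N^{-1/d}\}.
\]
If $L<L_0$, the error is bounded below by a positive constant depending on $L$.
\end{enumerate}
A trained model within $\delta_0$ of $\hat f$ obeys the same bounds with $\delta_0$ subtracted.
\end{enumerate}
\end{thm}

\begin{rmk}
The derivative condition in (i)(a) excludes only the finite-dimensional space of maps $A\circ dR(u)$, with $A$ a matrix. This gives a precise meaning to the words ``in general'' in~\cite{W}. For a concrete case, truncate the Kuramoto--Sivashinsky equation at wavenumber $m\ge1$. Then $u=\cos(m+1)x+\cos(m+2)x$ has $Pu=0$ and $Y(u)=\frac12\sin x$, whereas $Y(0)=0$.
\end{rmk}

\begin{rmk}
With $\psi$ linear, (i)(b) covers every constant $\sigma\ne0$ and every $\sigma$ with $\sigma\sigma^T$ invertible on $K$. The proof in~\cite{W} also needs such a function $\psi$, and asserts that $\sigma\neq0$ always provides one. Example~\ref{ex:exp} shows that it does not. Part (i)(c) covers the usual choice $g(z)=z$.
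\end{rmk}

\begin{rmk}
Part (ii)(a) contains the bound for global minimizers stated in Theorem~2.3(ii) of~\cite{W}. Their Theorem~D.1 asserts the same bound for minimizers over $\Lip(L)$. Its proof performs the shift in (ii)(a), but that shift can violate the Lipschitz constraint. The assertion is false for $L=L_0$ (Example~\ref{ex:lse}), and (ii)(b) is our replacement.
\end{rmk}

\section{Discussions}

The two theorems rest on different mechanisms. The neural operator succeeds because an approximately invariant measure has only one exact invariant measure to be close to. A closure is limited by labels that fluctuate at a fixed coarse input. For $d\ge3$, all the bounds in Theorem~\ref{thm:cl}(ii) are slower than the Monte Carlo rate $N^{-1/2}$.

\paragraph{Scope and Limitations}
Theorem~\ref{thm:op} gives no rate for $\delta$. Part (i)(a) of Theorem~\ref{thm:cl} concerns all of $\hhh$, as in~\cite{W}, and does not rule out reconstruction from history on the attractor. Parts (i)(b) and (i)(c) exclude only exact reproduction of $\rho$.

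\paragraph{Future Work}
Fix $L_0<L<\infty$. We have neither a proof nor a counterexample for the bound $N^{-1/(d+2)}$ for minimizers over $\Lip(L)$ at every fixed $f^*$. In this case our result falls short of Theorem~D.1 of~\cite{W}.

\appendix
\section*{Supplementary Information}

Appendix~\ref{app:not} collects conventions and assumptions. Appendices~\ref{app:one} and~\ref{app:two} prove the two claims of Theorem~\ref{thm:cl}, and Appendix~\ref{app:op} proves Theorem~\ref{thm:op}. Appendix~\ref{app:ex} gives the counterexamples, on which none of the proofs depends.

\section{Notations, Auxiliary Results, and Basic Assumptions}\label{app:not}

\subsection{Notations}

The attractor satisfies $S(t)\Omega=\Omega$ and attracts each bounded set uniformly. Its open $r$-neighbourhood is $\Omega_r$. The distance $\www$ is the infimum of $\eee\|u-u'\|$ over couplings. We use this form because the Monge form written in~\cite{W} has no admissible map from an atomic measure to a non-atomic one. The label noise is $\xi=Y-f^*(X)$, so $\eee[\xi\mid X]=0$. Minimizers are chosen measurably.

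\subsection{Auxiliary Results}

Besides It\^o's formula and Doob's $L^2$ inequality~\cite{KS}, we use three textbook facts.
\begin{itemize}
\item The probability measures on a compact metric space form a compact space under $\www$.
\item \emph{Rank theorem.} If a $C^1$ map between Euclidean spaces has constant rank near a point, its fibre is locally a manifold, tangent at that point to the kernel of the derivative.
\item \emph{Girsanov's theorem}~\cite{KS}. On a finite time interval, Brownian motion plus a bounded adapted drift is a Brownian motion, for the same filtration, under an equivalent probability measure. It therefore stays in any given tube around a continuous path from $0$ with positive probability, conditionally on the initial $\sigma$-field.
\end{itemize}

\subsection{Assumptions}

\begin{ass}\label{ass}
The map $f^*$ has Lipschitz constant $L_0<\infty$ on the $d$-dimensional manifold $P\Omega$, and $|\xi|\le M$. On some compact chart $U\subset P\Omega$, the density of $\rho$ is bounded above and below, and $\eee[|\xi|^2\mid X]\ge s^2>0$.
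\end{ass}

The conditions on $U$ are those used in Step~2 of the proof of~\cite[Theorem~D.1]{W}. The bound $M$ exists whenever $Y$ is continuous on $\Omega$. After shrinking $U$, we may assume that $\rho(\{x':|x'-x|\le r\})\le Cr^d$ for all $x\in U$ and $r>0$.

\section{Proof of the first claim of Theorem~\ref{thm:cl}}\label{app:one}

\subsection{Single-state and History-aware Closures}

\begin{proof}[Proof of (a)]
If $R(u)=R(u')$, every model errs by at least $\frac12|\Theta(u)-\Theta(u')|$ at $u$ or at $u'$. This proves the first assertion.

The rank of $dR$ is bounded and lower semicontinuous. In any nonempty open set it attains a maximum, and it is constant near a maximizing point. So it is locally constant on an open dense set. Fix $u$ in this set. The kernel of $dR(u)$ has finite codimension; let $E'$ be a complement, and let $E$ be any finite-dimensional subspace of the kernel.

Near $u$, the restriction of $R$ to $u+E+E'$ has rank at most $\dim E'$ by the choice of $u$, and at least $\dim E'$ by semicontinuity. By the rank theorem, the fibre contains a manifold with tangent space $E$ at $u$. If $E$ contains a vector $w$ with $d\Theta(u)w\ne0$, then $\Theta$ is not constant on this manifold.
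\end{proof}

\subsection{Stochastic Closures}

If a model sustains $\rho$, then by continuity of paths $v_t\in K$ for all $t$, almost surely.

\begin{proof}[Proof of (b)]
Let $\mathcal L=b\cdot\nabla+\frac12\sigma\sigma^T:\nabla^2$. If $\rho$ is sustained, It\^o's formula gives $\int\mathcal L\varphi\,d\rho=0$ for every $\varphi\in C^2$. But
\[
\mathcal Le^{\lambda\psi}=e^{\lambda\psi}\Big(\lambda\,\mathcal L\psi+\tfrac12\lambda^2|\sigma^T\nabla\psi|^2\Big)
\]
is positive on the compact set $K$ when $\lambda$ is large.
\end{proof}

\begin{proof}[Proof of (c)]
Suppose that $\rho$ is sustained. Choose $\gamma>0$ and an open ball $D$ around $z^*$ such that $a\cdot(b(v)+g(z))\ge\gamma$ on $K\times D$. Choose $T$ with $\gamma T>|a|\operatorname{diam}K$. If $z_t\in D$ throughout $[1,1+T]$, then $a\cdot(v_{1+T}-v_1)\ge\gamma T$, which is impossible. We show that this event nevertheless has positive probability.

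Take an open ball $D'\supset D$ with $\ppp(z_0\in D')>0$, and let $\zeta$ be the first time that $z_t\notin D'$. The process
\[
\tilde z_t=z_0+\int_0^{t\wedge\zeta}q(v_r,z_r)\,dr+\Sigma W_t
\]
has bounded drift and agrees with $z$ up to time $\zeta$. By Girsanov's theorem, with positive probability it stays in $D'$ on $[0,1+T]$ and in $D$ on $[1,1+T]$. On that event $z=\tilde z$ on $[0,1+T]$, a contradiction.

If $g$ is unbounded, take $z^*$ with $|g(z^*)|>\max_K|b|$ and put $a=g(z^*)$.
\end{proof}

\section{Proof of the second claim of Theorem~\ref{thm:cl}}\label{app:two}

Write $e=\hat f-f^*$. The statement about $\delta_0$ is the triangle inequality.

\begin{proof}[Proof of (a)]
Let $m$ be the number of $X_i$ in $V$, and put $Z=\sum_{X_i\in V}\xi_i$. Differentiating $J$ along the shift gives $\sum_{X_i\in V}(Y_i-\hat f(X_i))=0$. Hence
\[
|Z|=\Big|\sum_{X_i\in V}e(X_i)\Big|\le m\,\|e\|_\infty .
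\]
Condition on $X_1,\dots,X_N$, with $m\ge1$. The $\xi_i$ are independent and centred, so $\eee|Z|^2\ge ms^2$ and $\eee|Z|^4\le3m^2M^4$. H\"older's inequality gives
\[
\eee|Z|\ge\frac{(\eee|Z|^2)^{3/2}}{(\eee|Z|^4)^{1/2}}\ge\frac{s^3\sqrt m}{\sqrt3\,M^2}.
\]
The conditional mean of $\|e\|_\infty$ is therefore at least $s^3/(M^2\sqrt{3m})$.

Now $m$ is binomial with mean $\bar m=N\rho(V)\asymp N^{2/(d+2)}$. Once $\bar m\ge1$, we have $\ppp(m=0)\le\exp(-1)$ and $\ppp(m>4\bar m)\le\frac14$. Thus $1\le m\le4\bar m$ with probability above $\frac13$, and $\eee\|e\|_\infty\ge c\,\bar m^{-1/2}$ for a suitable $c>0$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $L>L_0$. Put $r=\frac12(2CN)^{-1/d}$ and $t=\min\{1,(L-L_0)r/M\}$. Let $I$ be the set of indices $i$ such that $X_i\in U$ and no other data point lies within distance $2r$ of $X_i$. Define
\[
\phi(x)=t\sum_{i\in I}\big(1-|x-X_i|/r\big)_+\,\xi_i .
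\]
The cones have disjoint supports, so $\phi$ is $(tM/r)$-Lipschitz and $f^*+\phi\in\Lip(L)$. Also $\phi(X_i)=t\xi_i$ for $i\in I$, and $\phi$ vanishes at the other data points. Therefore
\[
\sum_i|\xi_i|^2-2NM\|e\|_\infty\ \le\ J(\hat f)\ \le\ J(f^*+\phi)\ =\ \sum_i|\xi_i|^2-(2t-t^2)\sum_{i\in I}|\xi_i|^2 .
\]
Given $(X_i,\xi_i)$ with $X_i\in U$, a union bound shows that $i\in I$ with probability at least $1-NC(2r)^d=\frac12$. Since $2t-t^2\ge t$, taking expectations gives $\eee\|e\|_\infty\ge t\,s^2\rho(U)/(4M)$.

If $L<L_0$, pick $x,x'\in P\Omega$ with $\Delta=|f^*(x)-f^*(x')|-L|x-x'|>0$. Then $\|e\|_\infty\ge\Delta/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:op}}\label{app:op}

\begin{proof}
Let $G$ be $\Lambda$-Lipschitz on $\Omega_{r}$, with $\Lambda\ge1$. Write $u_j=\hat G^ju_0$, so that $\|u_{j+1}-Gu_j\|<\delta$.

\emph{Step 1: $\mu^*$ is the only $G$-invariant probability measure on $\Omega$.}
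Let $\nu$ be such a measure and put $\nu_t=S(t)_\#\nu$. Each $\nu_t$ is $G$-invariant. The average $\frac1h\int_0^h\nu_t\,dt$ is $S$-invariant, so it equals $\mu^*$. Take $\varphi\in C(\Omega)$ with $\int\varphi\,d\mu^*=0$, and put $A_N=\frac1N\sum_{j<N}\varphi\circ G^j$. Mixing gives $\int A_N^2\,d\mu^*\to0$, so
\[
\frac1h\int_0^h\Big|\int\varphi\,d\nu_t\Big|\,dt=\frac1h\int_0^h\Big|\int A_N\,d\nu_t\Big|\,dt\le\int|A_N|\,d\mu^*\longrightarrow0 .
\]
By continuity in $t$ we get $\int\varphi\,d\nu=0$. Hence $\nu=\mu^*$.

\emph{Step 2: The rollout is trapped near $\Omega$.}
Given $0<\eta<r$, we find $\delta<\eta$ and $j_0$ such that $u_j\in\Omega_\eta$ for all $j\ge j_0$ and $u_0\in Q$.

Choose $T_0$ with $G^j\Omega_r\subset\Omega_{\eta/2}$ for $j\ge T_0$, and put $a=\eta/(2\Lambda^{T_0})$. Since $\dist(Gu,\Omega)\le\Lambda\dist(u,\Omega)$ on $\Omega_r$, we have $G^j\Omega_a\subset\Omega_{\eta/2}$ for all $j\ge0$. Choose $T\ge1$ with $G^T\Omega_a\subset\Omega_{a/2}$, and then $\delta$ with $\delta T\Lambda^T<a/2$. If $u_i\in\Omega_a$, induction gives
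\[
\|u_{i+j}-G^ju_i\|\le\delta j\Lambda^j<a/2\qquad(0\le j\le T),
\]
with both points remaining in $\Omega_\eta$. In particular $u_{i+T}\in\Omega_a$. Repeating this, the rollout never leaves $\Omega_\eta$ after time $i$.

Finally, choose $j_0$ with $G^{j_0}Q\subset\Omega_{a/2}$. Since $G$ is continuous and $Q$ is compact, we can decrease $\delta$ so that $\|u_j-G^ju_0\|<a/2$ for all $j\le j_0$ and $u_0\in Q$. Then $u_{j_0}\in\Omega_a$.

\emph{Step 3: The empirical measure is almost invariant.}
The function $m\mapsto\www(G_\#m,m)$ is continuous on the compact space of probability measures on $\Omega$. By Step~1 it vanishes only at $\mu^*$. So there is $\gamma>0$ such that
\[
\www(G_\#m,m)<\gamma\quad\Longrightarrow\quad\www(m,\mu^*)<\epsilon/2 .
\]
Apply Step~2 with $\eta<\min\{r,\epsilon/2,\gamma/(\Lambda+2)\}$. Let $w_j$ be a point of $\Omega$ nearest to $u_j$, and put $m_N=\frac1N\sum_{j=1}^N\delta_{w_j}$. For $j\ge j_0$ we have $\|w_{j+1}-Gw_j\|\le\eta+\delta+\Lambda\eta$. Coupling $Gw_j$ with $w_{j+1}$ cyclically, and $u_j$ with $w_j$, gives
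\[
\www(G_\#m_N,m_N)\le(\Lambda+2)\eta+O(1/N),\qquad
\www\Big(\frac1N\sum_{j=1}^N\delta_{u_j},\,m_N\Big)\le\eta+O(1/N),
\]
uniformly in $u_0\in Q$ and in $\hat G$. For large $N$, the empirical measure of the $u_j$ is thus within $\epsilon$ of $\mu^*$. Since $P$ is $1$-Lipschitz, the theorem follows.
\end{proof}

\section{Counterexamples}\label{app:ex}

\subsection{Histories}

The two systems in this subsection satisfy all the standing assumptions of~\cite{W}.

\begin{exmp}[Continuous histories]
Along any $C^1$ trajectory, the record on $[0,\tau)$ determines the target. Indeed, $PS(\tau)u$ is its left limit at $\tau$, and $P\aaa S(\tau)u$ is its left derivative.

The record can even determine the state, contrary to~\cite[Theorem~C.1(ii)]{W}. Observe the heat equation in $H_0^1(0,1)$ at one irrational point $a$, as in~\cite{Do}. The record $\sum_kc_k\sin(k\pi a)e^{-k^2\pi^2t}$ is analytic for $t>0$. If it vanishes on an interval, then letting $t\to\infty$ shows successively that every $c_k$ is zero. The two extra assumptions of~\cite[App.~C.2]{W} hold here, because the fibres for a finite set of times are parallel affine subspaces of finite codimension.
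\end{exmp}

\begin{exmp}[Exceptional states]
Let $\dot v=-v+\|w\|^2$, let $w$ solve the same heat equation, and observe $v$. Then $v(0)=v(1)=0$ forces $w=0$. So the fibre of the zero state for the times $\{0,1\}$ is a single point.
\end{exmp}

\subsection{Stochastic Closures and the Lipschitz Constraint}

The remaining examples use the system
\begin{equation}\label{eq:cycle}
\dot x=-y+\alpha x,\qquad\dot y=x+\alpha y,\qquad\dot\omega=1-\omega,\qquad\alpha=\omega^2(2-x^2-y^2)-1 .
\end{equation}
Every orbit off the $\omega$-axis converges to the cycle $(\cos\theta,\sin\theta,1)$, on which $\dot\theta=1$. So $\mu^*$ is uniform on the cycle, and $\Omega$ is the disc that it bounds. Decoupled stable modes can be added to make $\hhh$ infinite-dimensional.

\begin{exmp}[Tangential noise]\label{ex:exp}
Observe $v=(x,y)$, so that $\rho$ is uniform on the unit circle. In complex notation, consider
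\[
dv=\big(\tfrac12-|v|^2\big)v\,dt+iv\,dW^1+\big(\tfrac12-|v|\big)_+\,dW^2 .
\]
The noise matrix is Lipschitz and nowhere zero, as required in~\cite[App.~C.3.2]{W}. For $|v|>\frac12$, It\^o's formula gives $d\log v=(1-|v|^2)\,dt+i\,dW^1$. Hence $\rho$ is stationary, and it is the limit law whenever $|v_0|>\frac12$.
\end{exmp}

\begin{exmp}[Bounded coupling]
The model $dv=(\tanh z-v)\,dt$, $dz=-z\,dt+dW$ meets the hypotheses of~\cite[App.~C.3.3]{W}. Its stationary solution is $v_t=\int_0^\infty e^{-r}\tanh z_{t-r}\,dr$; call its law $\nu$.

The support of $\nu$ is $[-1,1]$, because $z$ can stay near any constant for arbitrarily long. It has no atoms: at almost every time with $v_t=a$ we have $\dot v_t=0$, and hence $\tanh z_t=a$, which has probability zero. So an increasing homeomorphism of the $x$-axis carries the law of $\cos\theta$ to $\nu$. Conjugating~\eqref{eq:cycle} by it and observing $x$ gives a continuous flow with $\rho=\nu$. We do not claim that this flow is smooth.
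\end{exmp}

\begin{exmp}[Lipschitz least squares]\label{ex:lse}
Observe $x$ in~\eqref{eq:cycle}. On the cycle $Y=x-y$, so $f^*(x)=x$ on $P\Omega=[-1,1]$. The noise is $\xi=\pm\sqrt{1-X^2}$, with a fair sign independent of $X$. Assumption~\ref{ass} holds with $d=1$ and $L_0=1$. Take $L=1$.

Order the data so that $X_1<\dots<X_N$. Let $\hat f=f^*+e$ be a minimizer with $e$ constant on each side of $[X_1,X_N]$. The constraint says that the slopes of $e$ lie in $[-2,0]$, so we can argue as in isotonic regression~\cite{RWD}. Put
\[
t=\max_k\frac1k\sum_{i\le k}\xi_i,\qquad p_i=(e(X_i)-t)_+ .
\]
The function $\min(e,t)$ also has slopes in $[-2,0]$, so
\[
0\ge J(f^*+e)-J\big(f^*+\min(e,t)\big)=\sum_ip_i^2+2\sum_ip_i(t-\xi_i).
\]
The $p_i$ are nonnegative and nonincreasing, and the partial sums of $t-\xi_i$ are nonnegative. Summation by parts shows that the last sum is nonnegative. Hence all $p_i$ vanish and $e\le t$.

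Summation by parts also gives $|t|\le2\max_k|\sum_{i\le k}\xi_i/i|$. Write $X_i=-\cos\theta_i$, where the $\theta_i$ are the order statistics of $N$ uniform points in $[0,\pi]$. Then $\eee\xi_i^2\le\eee\theta_i^2\le2\pi^2i^2/N^2$. Doob's inequality, applied conditionally on the $X_i$, gives
\[
\eee t^2\le16\sum_i\frac{\eee\xi_i^2}{i^2}\le\frac{32\pi^2}{N}.
\]
The symmetric argument bounds $e$ from below. Thus $\eee\|\hat f-f^*\|_\infty=O(N^{-1/2})$, whereas~\cite[Theorem~D.1]{W} with $\delta_0=0$ asserts $\Omega(N^{-1/3})$.
\end{exmp}

\begin{rmk}
System~\eqref{eq:cycle} satisfies the hypotheses printed with Theorem~2.3 of~\cite{W}: it has a compact attractor, and almost all orbits have the same time average. It is not mixing, uniquely ergodic or hyperbolic. These further properties are listed in~\cite[App.~A.4]{W}, but the proofs of the three claims above do not use them.

Imposing them literally would make the setting trivial, because hyperbolicity is defined there with no neutral direction. The velocity field, being invariant and bounded on $\Omega$, has no unstable component. It therefore contracts along orbits, and it vanishes because $S(t)\Omega=\Omega$. By uniqueness, $\Omega$ is a single equilibrium. In that case both stochastic claims of~\cite{W} follow from Theorem~\ref{thm:cl}(i), while the labels are deterministic and the trained closure has zero error.
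\end{rmk}

\end{document}
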